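# A Short Proof of the Convergence Theorem for Jiang's Modified Rayleigh Quotient Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang's convergence theorem for the modified Rayleigh quotient iteration on a symmetric definite pencil is proved directly, without tridiagonal matrices or the QL algorithm. The theorem says that the iterates converge to an eigenpair from every initial vector, provided no shift is an eigenvalue. The proof rests on two elementary inequalities. They also give an explicit constant, independent of the initial vector, in Jiang's formula for the residual. The error estimates are proved as well. One of them may need a change of sign at finitely many steps, and an example shows that this cannot be avoided.

## 1. INTRODUCTION

Rayleigh quotient iteration is a standard method for the eigenvalue problem

$$Ax=\lambda Bx, \tag{1}$$

in which $A$ and $B$ are real symmetric matrices of order $n$ and $B$ is positive definite. For some initial vectors it fails to converge. Jiang [5, 6] removed this defect by using Wilkinson's shift in place of the Rayleigh quotient, and called the resulting method MRQI. The Basic Theorem of [6] assumes that no shift is an eigenvalue. It asserts global convergence, a formula for the decrease of the residual, and error estimates.

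The proof in [6] has four stages.

1. The pencil is reduced to a symmetric tridiagonal matrix, and MRQI is identified with the shifted QL algorithm.
2. Wilkinson's theorem [10] is quoted to show that the residuals tend to zero.
3. Results of [4] are quoted for the convergence of the Rayleigh quotients and for the residual formula.
4. The convergence of the vectors is deduced from that of the Rayleigh quotients, with a separate argument for the signs.

Wilkinson's theorem was proved again by Dekker and Traub [2] and by Hoffmann and Parlett [3]; see also [9, Chapter 8]. The shortest earlier route to the Basic Theorem that we know uses [3] at stage 2. Hoffmann and Parlett bound the residual of inverse iteration by the first two off-diagonal entries $\beta_1,\beta_2$. They then use the QL factorization to show that $|\beta_1^2\beta_2|$ decreases geometrically. Stages 1, 3, and 4 are still needed.

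The proof given here omits stage 1. At stage 2 it needs no factorization or potential function, because the two preceding shifts supply a trial polynomial in a minimum problem (Lemma 1). Stages 3 and 4 are replaced by a bound on the angle between consecutive iterates (Lemma 2). This bound makes the vectors a Cauchy sequence, so the Rayleigh quotients converge by continuity. It also gives the residual formula in two lines. Nothing beyond the spectral theorem and Bessel's inequality is quoted.

Several ingredients are due to others. Inequality (10) is the estimate of Hoffmann and Parlett, here derived without coordinates, and the conclusion of Lemma 1 also follows from their work. The minimum property (7) is classical, and Banks, Garza-Vargas, and Srivastava [1] use it to analyze shifted QR. Our use of it imitates Kahan's proof that the residuals of Rayleigh quotient iteration never increase [9, Theorem 4.8.1]. The error estimates are the usual ones of Kato–Temple and Davis–Kahan type [9], and we include their proofs.

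Section 2 states the algorithm and the theorem. Section 3 contains the proof, followed by a corollary on the asymptotic rate.

## 2. THE ITERATION AND THE BASIC THEOREM

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. The eigenvalues of (1) are $\lambda_1\le\dots\le\lambda_n$, and $\mu_1$ is the least eigenvalue of $B$.

**Algorithm (MRQI).** Start from $x_1$ with $(Bx_1,x_1)=1$. For $k=1,2,\dots$:

1. Put $\rho_k=(Ax_k,x_k)$, solve $Bd_k=Ax_k-\rho_kBx_k$, and put $b_k=(Bd_k,d_k)^{1/2}$. If $b_k=0$, stop.
2. Put $a_k=(Ad_k,d_k)/b_k^2$, $\Delta_k=(a_k-\rho_k)/2$, and
$$\omega_k=\rho_k-\operatorname{sign}(\Delta_k)\,\frac{b_k^2}{|\Delta_k|+\sqrt{\Delta_k^2+b_k^2}}, \tag{2}$$
where $\operatorname{sign}(0)$ is either $1$ or $-1$.
3. Find $x_{k+1}$ and $\tau_k$ such that
$$(A-\omega_kB)x_{k+1}=\tau_kBx_k,\qquad (Bx_{k+1},x_{k+1})=1,\qquad (Bx_k,x_{k+1})\ge0. \tag{3}$$

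If $x_1$ is an eigenvector, the algorithm stops at once with an exact eigenpair. We set this case aside, so (1) has at least two distinct eigenvalues. Put

$$L=\max_i|\lambda_i|,\qquad \gamma=\min_{\lambda_i\ne\lambda_j}|\lambda_i-\lambda_j|.$$

If no shift is an eigenvalue, then $\tau_k\neq0$, and (3) shows inductively that no $x_k$ is an eigenvector. Thus $b_k>0$ for all $k$.

**Basic Theorem** (Jiang [6]). *Suppose that no $\omega_k$ is an eigenvalue of (1).*

1. *$b_k\to0$, and*
$$(Bd_{k+1},d_{k+1})=M_k\,\frac{(Bd_k,d_k)^3}{(a_k-\omega_k)^2},\qquad 0<M_k\le\left(\frac{32L}{\gamma^2}\right)^2.$$

2. *$\rho_k$ converges to an eigenvalue $\lambda_*$. Let $\lambda_{j(k)}$ be an eigenvalue nearest to $\rho_k$, and let $\sigma_k=\min_{\lambda_i\ne\lambda_{j(k)}}|\lambda_i-\rho_k|$. Then*
$$|\lambda_{j(k)}-\rho_k|\le\min\left(b_k,\ \frac{b_k^2}{\sigma_k}\right),$$
*and $\lambda_{j(k)}=\lambda_*$ for all large $k$.*

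3. *$x_k$ converges to an eigenvector $z$ belonging to $\lambda_*$, with $(Bz,z)=1$. Let $\cos\theta_k=(Bx_k,z)$ and $\eta_k=\min_{\lambda_i\ne\lambda_*}|\lambda_i-\rho_k|$. For every $k$ and either choice of sign,*
$$|\sin\theta_k|\le\frac{b_k}{\eta_k},\qquad \|x_k\mp z\|\le\sqrt{\frac{2}{(1\pm\cos\theta_k)\,\mu_1}}\;\frac{b_k}{\eta_k}, \tag{4}$$
*where the bounds are read as $+\infty$ if $\eta_k=0$.*

**Remark 1.** We have followed the formulas as derived at the end of [6, Section 3], and added the explicit bound for $M_k$. Since $b_k\le L$, part 1 remains true, with another constant, if the exponent 3 is lowered to 1. Since $\eta_k\le\sigma_k$, part 2 remains true with $\eta_k$ in place of $\sigma_k$.

**Remark 2.** In [6] the bound for $\|x_k-z\|$ is written with $1+|\cos\theta_k|$. This is (4) whenever $\cos\theta_k\ge0$, which holds for all large $k$ and covers the case treated by the proof in [6]. At the remaining steps, (4) gives the same bound for the eigenvector $-z$. If one insists on $z$ itself at every step, the bound with $|\cos\theta_k|$ is false, as the next example shows. The example plays no part in the proof of the theorem.

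**Example.** Let $B=I$ and $A=\operatorname{diag}(0,1,N^2)$, and let $x_1$ be the unit vector in the direction of $(15,20,12N^{-3})^T$. All limits in this example are taken as $N\to\infty$.

If $x_k$ has no zero component, orthonormalizing $x_k,Ax_k,A^2x_k$ turns $A$ into an irreducible tridiagonal matrix whose leading $2\times2$ block has the eigenvalue $\omega_k$. By strict interlacing, $\omega_k$ is not an eigenvalue of $A$, and then $x_{k+1}$ has no zero component. So the theorem applies.

Direct calculation gives

$$(\rho_1,b_1,a_1,\omega_1)\to\tfrac1{25}(16,12,34,10),\qquad x_2\to\tfrac{1}{\sqrt{145}}(-9,8,0)^T.$$

The last component of $x_2$ is $O(N^{-5})$, so

$$(\rho_2,b_2,a_2,\omega_2)\to\tfrac1{145}(64,72,81,0).$$

Hence $\tau_2\to0$ and $x_3\to(-1,0,0)^T$. Here $\gamma=1$, and (9) and Lemma 2 below give

$$b_3\le|\tau_2|,\qquad b_{k+1}\le8b_k^2,\qquad \|x_{k+1}-x_k\|\le8b_k.$$

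Thus $\|z-x_3\|\to0$, so $z=(-1,0,0)^T$ for large $N$. Consequently $\cos\theta_1\to-3/5$ and $\eta_1\to9/25$, and

$$\|x_1-z\|^2\to\frac{16}{5},\qquad\text{whereas}\qquad \frac{2}{1+|\cos\theta_1|}\,\frac{b_1^2}{\eta_1^2}\to\frac{20}{9}<\frac{16}{5}.$$

## 3. A DIRECT PROOF OF THE BASIC THEOREM

Put $\langle u,w\rangle=(Bu,w)$ and $\|u\|_B=\langle u,u\rangle^{1/2}$. Orthogonality, distances, and angles now refer to this inner product. The matrix $H=B^{-1}A$ is self-adjoint for it, with eigenvalues $\lambda_i$ and norm $L$. The $x_k$ are unit vectors, $b_k=\|d_k\|_B\le L$, and

$$d_k=(H-\rho_k)x_k\perp x_k,\qquad (H-\omega_k)x_{k+1}=\tau_kx_k. \tag{5}$$

Let $g_k=a_k-\omega_k$. By (2), the numbers $\rho_k-\omega_k$ and $g_k$ are equal to $\operatorname{sign}(\Delta_k)\big(\sqrt{\Delta_k^2+b_k^2}\mp|\Delta_k|\big)$ respectively. Hence

$$(\rho_k-\omega_k)g_k=b_k^2,\qquad |\rho_k-\omega_k|\le b_k\le|g_k|. \tag{6}$$

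We shall test $x_{k+1}$ against the two vectors

$$\begin{aligned}
v_k&=(H-\omega_k)x_k=d_k+(\rho_k-\omega_k)x_k,\\
q_k&=(H-\omega_k)(d_k-g_kx_k)=Hd_k-a_kd_k-b_k^2x_k.
\end{aligned}$$

The first lies in the plane $K_k=\operatorname{span}\{x_k,d_k\}=\operatorname{span}\{x_k,Hx_k\}$. The second is orthogonal to this plane, since $\langle Hd_k,x_k\rangle=b_k^2$ and $\langle Hd_k,d_k\rangle=a_kb_k^2$. So $q_k$ is the shortest vector in $H^2x_k+K_k$, and in particular

$$\|q_k\|_B\le\|(H-\alpha)(H-\beta)x_k\|_B\qquad\text{for all real }\alpha,\beta. \tag{7}$$

Moving $H-\omega_k$ across the inner product and using (5), we obtain

$$\langle x_{k+1},v_k\rangle=\tau_k,\qquad \langle x_{k+1},q_k\rangle=-\tau_kg_k. \tag{8}$$

Let $s_k$ be the sine of the angle between $x_k$ and $x_{k+1}$. Then

$$b_{k+1}=|\tau_k|s_k,\qquad |\tau_k|\le\|v_k\|_B\le\sqrt2\,b_k. \tag{9}$$

The equality holds because $d_{k+1}$ is the component of $(H-\omega_k)x_{k+1}=\tau_kx_k$ orthogonal to $x_{k+1}$. The two inequalities follow from (8) and (6).

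**Lemma 1.** *For $k\ge3$ we have $\sqrt2\,\tau_k^2\le|\tau_{k-1}\tau_{k-2}|$. Consequently $b_{k+1}\le|\tau_k|\le2^{1-k/6}L$ for all $k\ge1$.*

*Proof.* The vectors $v_k$ and $q_k$ are orthogonal, and they are nonzero by (8). Bessel's inequality for $x_{k+1}$, together with $\|v_k\|_B\le\sqrt2\,b_k\le\sqrt2\,|g_k|$, gives

$$1\ \ge\ \frac{\tau_k^2}{\|v_k\|_B^2}+\frac{\tau_k^2g_k^2}{\|q_k\|_B^2}\ \ge\ \frac{2\tau_k^2|g_k|}{\|v_k\|_B\|q_k\|_B}\ \ge\ \frac{\sqrt2\,\tau_k^2}{\|q_k\|_B}. \tag{10}$$

On the other hand, by (7) and (5),

$$\|q_k\|_B\le\|(H-\omega_{k-2})(H-\omega_{k-1})x_k\|_B=|\tau_{k-1}\tau_{k-2}|.$$

This proves the first assertion. The second follows from (9) and induction, starting from $|\tau_1|,|\tau_2|\le\sqrt2\,L$. ∎

Let $P_\lambda$ be the orthogonal projector onto the eigenspace of an eigenvalue $\lambda$. Expansion in eigenvectors shows that, for every vector $u$ and real $t$,

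$$\|u-P_\lambda u\|_B\,\min_{\lambda_i\ne\lambda}|\lambda_i-t|\le\|(H-t)u\|_B. \tag{11}$$

Also, by (5),

$$P_\lambda x_{k+1}=\frac{\tau_k}{\lambda-\omega_k}\,P_\lambda x_k. \tag{12}$$

**Lemma 2.** *For all $k\geq 1$ we have $\|x_{k+1}-x_k\|_B\le\sqrt2\,s_k\le8b_k/\gamma$.*

*Proof.* The cosine $\kappa=\langle x_k,x_{k+1}\rangle$ lies in $[0,1]$, so

$$\|x_{k+1}-x_k\|_B^2=2(1-\kappa)\le2(1-\kappa^2)=2s_k^2.$$

Let $P=P_\lambda$, where $\lambda$ is an eigenvalue nearest to $\omega_k$. Every eigenvalue different from $\lambda$ is at least $\gamma/2$ away from $\omega_k$. By (12), we can call the two vectors $x_k,x_{k+1}$, in a suitable order, $u$ and $w$, so that $Pu=\nu Pw$ with $|\nu|\le1$. Since $s_k$ is the distance from $u$ to the line spanned by $w$, (11) and (9) give

$$s_k\le\|u-\nu w\|_B\le\|u-Pu\|_B+\|w-Pw\|_B\le\frac2\gamma\big(\|v_k\|_B+|\tau_k|\big)\le\frac{4\sqrt2\,b_k}{\gamma}.\qquad∎$$

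**Proof of the Basic Theorem.**

*Convergence.* By Lemma 1, $\sum b_k<\infty$. By Lemma 2, $(x_k)$ is therefore a Cauchy sequence, and it converges to a unit vector $z$. Then $\rho_k\to\lambda_*:=\langle Hz,z\rangle$ and $(H-\lambda_*)z=\lim d_k=0$. So $(\lambda_*,z)$ is an eigenpair of (1), and $\lambda_{j(k)}=\lambda_*$ as soon as $|\rho_k-\lambda_*|<\gamma/2$. It remains to prove the estimates in the three parts.

*Part 1.* Since $q_k\perp x_k$, (8) gives $|\tau_kg_k|\le s_k\|q_k\|_B$. By (7), $\|q_k\|_B\le\|Hd_k\|_B\le Lb_k$. Hence, by (9) and Lemma 2,

$$b_{k+1}|g_k|=s_k|\tau_kg_k|\le s_k^2Lb_k\le\frac{32L}{\gamma^2}\,b_k^3.$$

Squaring gives the bound for $M_k$.

*Part 2.* Write $\lambda=\lambda_{j(k)}$. We may assume $\lambda\ne\rho_k$. Since $\lambda_1\le\rho_k\le\lambda_n$, the number $\rho_k$ then lies strictly between $\lambda$ and an adjacent eigenvalue $\lambda'$. The operator $(H-\lambda)(H-\lambda')$ is positive semidefinite, so

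$$0\le\langle(H-\lambda)x_k,(H-\lambda')x_k\rangle=b_k^2-|\lambda-\rho_k|\,|\lambda'-\rho_k|.$$

Both bounds follow from $|\lambda'-\rho_k|\ge\sigma_k\ge|\lambda-\rho_k|$.

*Part 3.* By (12), all the vectors $P_{\lambda_*}x_k$ lie on one line through the origin. This line contains their limit $z$, so $P_{\lambda_*}x_k=(\cos\theta_k)z$, even if $\lambda_*$ is multiple. Now (11) with $u=x_k$ and $t=\rho_k$ gives $\eta_k|\sin\theta_k|\le b_k$. Finally, $|\cos\theta_k|<1$ because $x_k$ is not an eigenvector, and

$$\mu_1\|x_k\mp z\|^2\le\|x_k\mp z\|_B^2=2(1\mp\cos\theta_k)=\frac{2\sin^2\theta_k}{1\pm\cos\theta_k}.$$

This yields (4) and completes the proof. ∎

Theorem 1 and Corollary 2 of [6] refine the rate by means of the second off-diagonal entry of the tridiagonal matrix. In our notation its modulus is $c_k=\|q_k\|_B/b_k$. These refinements go beyond the Basic Theorem, but (8) leads to them as well.

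**Corollary.** *Under the hypothesis of the Basic Theorem:*

1. *$b_{k+1}=O\big(b_k^3c_k^2/|a_k-\omega_k|\big)$ as $k\to\infty$.*
2. *Suppose that, among the distinct eigenvalues $\lambda\ne\lambda_*$ with $P_\lambda x_1\ne0$, exactly one, say $\lambda'$, is nearest to $\lambda_*$. Then $a_k\to\lambda'$, $c_k\to0$, and $b_{k+1}=O(b_k^3c_k^2)$.*

*Proof.* 1: Let $f_k$ be the Lagrange polynomial interpolating $\tau_k/(t-\omega_k)$ at the distinct eigenvalues, so that $x_{k+1}=f_k(H)x_k$. Since $\tau_k\to0$ and $\omega_k\to\lambda_*$, we have $f_k(\lambda)\to0$ at each eigenvalue $\lambda\ne\lambda_*$. Also $f_k(\lambda_*)=\cos\theta_{k+1}/\cos\theta_k\to1$. Hence the $f_k$ have bounded degrees and coefficients.

The same is then true of their quotients $h_k$ on division by the monic polynomials $p_k(t)=(t-a_k)(t-\rho_k)-b_k^2$, whose coefficients are bounded. As $p_k(H)x_k=q_k$, we have $x_{k+1}-h_k(H)q_k\in K_k$. So (8) gives

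$$|\tau_kg_k|=|\langle h_k(H)q_k,q_k\rangle|=O(b_k^2c_k^2).$$

Multiply by $s_k/|g_k|$ and apply (9) and Lemma 2.

2: Let $y_k=d_k/b_k$, and let $\lambda$ be an eigenvalue other than $\lambda_*$ and $\lambda'$. By (12), the ratio $\|P_\lambda x_k\|_B/\|P_{\lambda'}x_k\|_B$ is either always zero or is multiplied at step $k$ by the factor $|\lambda'-\omega_k|/|\lambda-\omega_k|$, whose limit is less than 1. In both cases it tends to zero. Therefore, for large $k$,

$$\|P_\lambda y_k\|_B\le\frac{\|P_\lambda d_k\|_B}{\|P_{\lambda'}d_k\|_B}=\frac{|\lambda-\rho_k|\,\|P_\lambda x_k\|_B}{|\lambda'-\rho_k|\,\|P_{\lambda'}x_k\|_B}\to0.$$

Moreover $P_{\lambda_*}y_k$ is a multiple of $z$, and $y_k\perp x_k$, so $P_{\lambda_*}y_k=\langle y_k,z-x_k\rangle z\to0$. It follows that $(H-\lambda')y_k\to0$. Hence $a_k=\langle Hy_k,y_k\rangle\to\lambda'$, and (7) gives $c_k\le\|(H-\lambda')y_k\|_B\to0$. Since $a_k-\omega_k\to\lambda'-\lambda_*\ne0$, the last assertion follows from part 1. ∎

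Some hypothesis is needed for cubic convergence. Leite, Saldanha, and Tomei [7] showed that Wilkinson's shift can converge only quadratically when the spectrum is $\{-1,0,1\}$. Further conditions for the cubic rate are given in [8].
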